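# Distributed Compression for Joint Inference and Reconstruction: Exact Sum Rates for Körner–Marton Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single encoder can often use the same bits for an inference and for a reconstruction. We study what happens when the encoders are separate. Each of $L$ encoders observes a memoryless finite-alphabet source that carries a uniform label in a finite field, and the sources interact only through the sum of their labels. The decoder infers this sum, losslessly or under logarithmic loss, and reconstructs the observations.

Suppose that at least two observations need not be reconstructed. If the distortion levels are coarse, in an explicit sense that leaves each label uncertain, the minimum sum rate is exactly the inference rate plus the reconstruction rate. For binary observations and symmetric distortion measures, including Hamming distortion, we find the minimum sum rate at every distortion level. This formula can fail when only one observation is exempt. For binary labels and logarithmic-loss reconstruction of all observations, we find the minimum sum rate for every $L\ge2$. The converses hold for arbitrary nonlinear codes. The first two rest on an entropy inequality for sums of independent vectors.

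## I. Introduction

In lossy source coding, an encoder describes its observation with few bits and the decoder's output is scored by a distortion measure. The decoder may want the observation itself, or something to be inferred from it, or both. Ülger and Erkip [1] studied the joint problem for one encoder. Besides giving single-shot bounds, they showed that when reconstruction is scored by logarithmic loss, the rate needed for both tasks is, over a large range of distortions, just the larger of the rates needed for each.

This paper asks how much of that sharing survives when the data are spread over several encoders. The basic example of distributed inference is due to Körner and Marton [2]. Sensors hold correlated bits and the decoder wants their parity. Every sensor applies the same linear hash, and the decoder adds the hashes. A good hash says almost nothing about any one symbol, so a decoder that also wants rough copies of the observations gets none. One can append a quantizer and pay for both descriptions. The question is whether some other code, linear or not, does better.

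For one encoder, the rate distortion function of the joint problem is given in [3] and its dispersion in [4]. For several encoders with finite alphabets, the Berger–Tung scheme [5] is known to be optimal in certain cases. These include two encoders under logarithmic loss [6] and, as shown recently in [7] using the outer bound of [8], two encoders with regular full-support sources at low distortion. That scheme is already suboptimal for the parity problem. Schemes that combine quantization with linear codes appear in [9], [10], and converses for lossless modulo sums appear in [11]. We know of no earlier matching converse when a modulo sum and lossy copies of the observations are required together.

We work with expected distortion and an $L$-encoder version of the Körner–Marton source. There are three exact results.

1. If two observations are exempt from reconstruction and the other distortion levels are coarse, the two tasks share nothing: their rates add (Theorem 3). The field, the law of the sum and the finite distortion measures are arbitrary.
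2. If two observations are exempt, the observations are binary and the distortion measures are symmetric, we determine the sum rate at all distortion levels (Theorem 4). All available savings are obtained by sending some symbols in full.
3. If the labels are binary and all observations are reconstructed under logarithmic loss, we determine the sum rate for every $L\ge 2$ (Theorem 5). The maximum formula of [1] acquires a third term.

The main tool is Lemma 1, a lower bound on the entropy of a sum of two independent vectors. We derive it from the $\ell_\infty$ form of Samorodnitsky's noisy function inequality [12], which was extended to larger alphabets in [13]. Inequalities of this kind bound the weight distributions of linear codes [14]. Lemma 1 makes them usable without any linearity assumption.

Section II gives the model, and Section III gives achievability and converse bounds. Section IV shows where they meet and contains examples. Section V concludes. The proofs are in the appendices.

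*Notation:* Logarithms are base 2, $h_b$ is the binary entropy function, $x^+=\max(x,0)$ and $[L]=\{1,\dots,L\}$. Bold letters denote blocks of length $n$. For $J\subseteq[L]$ we write $X_J=(X_l)_{l\in J}$. The vector $\mathbf B^{(e)}$ is $\mathbf B$ with each coordinate erased with probability $e$, independently of everything else.

## II. System Model

Let $\mathbb F$ be a field with $q$ elements, and let $P_Y$ be a law on $\mathbb F$ with entropy $h>0$. Let $L\ge2$. For each $l\in[L]$, let $P_l$ be a law on a finite set $\mathcal X_l$, and let $\varphi_l:\mathcal X_l\to\mathbb F$ be uniformly distributed under $P_l$. The observations $X=(X_1,\dots,X_L)$ have the law

$$
P(x)=q\,P_Y\Big(\sum_{l}\varphi_l(x_l)\Big)\prod_l P_l(x_l),\tag{1}
$$

independently over time. We call $S_l=\varphi_l(X_l)$ the *label* of $X_l$. The quantity to be inferred is $Y=\sum_l S_l$, which has law $P_Y$. The source of [2] is the case $L=q=2$, $X_l=S_l$.

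Inference is scored by logarithmic loss: the decoder outputs a law $\hat y$ on $\mathbb F$ and pays $\log(1/\hat y(Y))$. Reconstruction of $X_l$ is scored by $d_l:\mathcal X_l\times\hat{\mathcal X}_l\to[0,\infty)$, where $\hat{\mathcal X}_l$ is finite and $\min_{\hat x}d_l(x,\hat x)=0$ for each $x$. Encoder $l$ is *exempt* if $d_l\equiv0$.

**Definition 1.** A *code* of blocklength $n$ and rates $R_1,\dots,R_L$ has messages $M_l=f_l(\mathbf X_l)$, where $f_l$ takes at most $2^{nR_l}$ values. From $M=(M_1,\dots,M_L)$ the decoder produces $\hat{\mathbf Y},\hat{\mathbf X}_1,\dots,\hat{\mathbf X}_L$. The *distortions* of the code are the $L+1$ expected per-letter losses.

**Definition 2.** Fix $D_0\in[0,h]$ and $D_1,\dots,D_L\ge0$. A rate vector is *achievable* if, for every $\varepsilon>0$, some code has rates at most $R_l+\varepsilon$ and distortions at most $D_0+\varepsilon,\dots,D_L+\varepsilon$. The *minimum sum rate* $R^*$ is the least value of $\sum_l R_l$ over achievable vectors.

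The converses use the inference constraint only through $\sum_iH(Y_i|M)\le nD_0$. By Fano's inequality, the case $D_0=0$ therefore covers lossless recovery of $\mathbf Y$.

### A. Preliminaries

The rate distortion functions of the separate tasks are

$$
r_0=h-D_0,\qquad r_l(D)=\min\{I(X_l;\hat X_l):\mathbb E\,d_l(X_l,\hat X_l)\le D\}.
$$

For a nonempty proper subset $J$ of $[L]$, put $V_J=\sum_{l\in J}S_l$. Two facts follow directly from (1).

- **(F1)** The variables $X_l$, $l\in J$, and $Y$ are mutually independent, and $X_l\sim P_l$.
- **(F2)** $X_J-V_J-V_{J^c}-X_{J^c}$ is a Markov chain.

**Definition 3.** Let $\theta$ be the least number in $[0,1]$ such that

$$
H(S+Y)\le\theta\log q+(1-\theta)H(S)\tag{2}
$$

for every $\mathbb F$-valued $S$ independent of $Y$.

A constant $S$ shows that $\theta\ge h/\log q>0$. If the Fourier transform of $P_Y$ has no zero, then $\theta<1$. Indeed, convolution with $P_Y$ is then invertible, and divergence from the uniform law is comparable to squared Euclidean distance from it.

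For $q=2$ we have $\theta=h$. This follows from Mrs. Gerber's lemma [15], which says that $H(S+Y)$ is a convex function of $H(S)$. Its endpoint values are $h$ and $1$.

## III. Sum-Rate Bounds

### A. Achievability Bound

Define

$$
\rho_l=\min_{0\le\alpha\le1}\Big\{\alpha H(X_l)+(1-\alpha)\,r_l\Big(\frac{D_l}{1-\alpha}\Big)+(r_0-\alpha h)^+\Big\},\tag{3}
$$

where the middle term is $0$ at $\alpha=1$.

**Theorem 1.** *For the source (1), the rate vector $(\rho_1,\dots,\rho_L)$ is achievable.*

*Proof.* See Appendix A.

The scheme uses standard ingredients. Encoder $l$ sends a fraction $\alpha$ of its symbols in full, quantizes the rest, and sends the hashes that the decoder cannot compute itself. Taking $\alpha=0$ gives $\rho_l\le r_0+r_l(D_l)$. An exempt encoder has $\rho_l=r_0$.

### B. Converse Bound

For $0<e\le1$, call $z:\mathcal X_l\to[0,\infty)$ *$e$-admissible* if

$$
\sum_{x:\,\varphi_l(x)\in T}z(x)\le|T|^e\qquad\text{for all }T\subseteq\mathbb F.\tag{4}
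$$

For a law $\nu$ on $\mathcal X_l$, let $\psi_{l,e}(\nu)$ be the infimum of $\sum_x\nu(x)\log(1/z(x))$ over $e$-admissible $z$. Define

$$
\underline\rho_l=\inf_U\ \sup_{0<\mu\le1}\Big\{H(X_l)-\mathbb E\,\psi_{l,\mu\theta}(P_{X_l|U})-\mu(\theta\log q-r_0)\Big\}.\tag{5}
$$

The infimum is over finite-valued $U$ from which $X_l$ can be estimated with expected distortion at most $D_l$.

**Theorem 2.** *Consider any code for the source (1), of any blocklength, with distortions at most $D_0,\dots,D_L$. For every $A\subseteq[L]$ with $|A|\le L-2$ and every $j\notin A$,*

$$
\sum_{l\in A}R_l+2R_j\ \ge\ \sum_{l\in A}\underline\rho_l+2r_0.\tag{6}
$$

*Proof.* See Appendix B.

The proof uses the following inequality, in which neither vector needs to have independent coordinates.

**Lemma 1.** *Let $\mathbf Z\in\mathcal X_l^n$ and $\mathbf B\in\mathbb F^n$ be independent random vectors, and let $\mathbf C=(\varphi_l(Z_i))_{i\le n}$. For $0<e\le1$,*

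$$
H(\mathbf B+\mathbf C)\ \ge\ I(\mathbf B;\mathbf B^{(e)})+H(\mathbf Z)-\sum_{i=1}^n\psi_{l,e}(P_{Z_i}).\tag{7}
$$

The idea behind Theorem 2 is as follows. Inference forces every partial sum of labels, given the corresponding messages, to resist erasures and to have limited entropy. If an encoder meets its distortion constraint while leaving too much uncertainty, Lemma 1 shows that adding its labels increases the entropy of the partial sum. These increases telescope, and encoder $j$ must pay for their total.

## IV. Exact Sum Rates

### A. Coarse Reconstruction

**Definition 4.** The level $D_l$ is *coarse* if there are $\lambda\ge0$ and $\jmath:\mathcal X_l\to\mathbb R$ with $\mathbb E\,\jmath(X_l)=r_l(D_l)$ such that, for all $\hat x$ and all $T\subseteq\mathbb F$,

$$
\mathbb E\Big[2^{\jmath(X_l)-\lambda(d_l(X_l,\hat x)-D_l)}\,\mathbf 1\{S_l\in T\}\Big]\le(|T|/q)^{\theta}.\tag{8}
$$

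The natural choice is $\lambda=-r_l'(D_l)$, with $\jmath$ the $D_l$-tilted information [16]. Then (8) always holds for $T=\mathbb F$. For each $\hat x$ used by an optimal test channel, its left side is $\mathbb P[S_l\in T\mid\hat X_l=\hat x]$. Coarseness thus asks that reconstruction leave the label sufficiently uncertain. It does not ask that $r_l(D_l)$ be small. An exempt encoder satisfies (8) with $\lambda=0$ and $\jmath=0$.

**Theorem 3.** *For the source (1), suppose that $D_1,\dots,D_L$ are coarse and at least two encoders are exempt. Then, for every $D_0\in[0,h]$,*

$$
R^*=L\,r_0+\sum_{l=1}^L r_l(D_l).\tag{9}
$$

*Proof.* See Appendix C.

Inference alone costs $Lr_0$, and reconstruction alone costs $\sum_l r_l(D_l)$. Under these hypotheses it is therefore optimal to design the two systems separately.

### B. Binary Observations

Call a distortion measure on $\{0,1\}$ *symmetric* if for every $\hat x$ there is an $\hat x'$ with $d(x,\hat x')=d(1-x,\hat x)$ for both values of $x$.

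**Theorem 4.** *Let $q=2$ and $X_l=S_l$ for all $l$. Suppose that every $d_l$ is symmetric and at least two encoders are exempt. Then, at all distortion levels,*

$$
R^*=\sum_{l=1}^L\rho_l.
$$

*Proof.* See Appendix D.

The same proofs give information when fewer encoders are exempt.

**Corollary 1.** *Assume the hypotheses of Theorem 3 or of Theorem 4, except that no encoder need be exempt. Put $c_l=r_0+r_l(D_l)$ in the first case and $c_l=\rho_l$ in the second.*

*(a) We have $\sum_{l\le L-2}c_l+2r_0\le R^*\le\sum_{l\le L}c_l$. In particular, for identical encoders and distortion levels, $R^*/L\to c_1$ as $L\to\infty$.*

*(b) If $L\ge3$ and encoder $j$ is exempt, a rate vector with $R_j=r_0$ is achievable if and only if $R_l\ge c_l$ for all $l\ne j$.*

*Proof.* See Appendix E.

### C. Logarithmic Loss for Reconstruction

Now replace $d_1,\dots,d_L$ by a single criterion. The decoder outputs a law $\hat x$ on $\prod_l\mathcal X_l$ and pays $\log(1/\hat x(X))$. Let the allowed distortion be $D\in[0,H(X)]$, and put $r=H(X)-D$.

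**Theorem 5.** *For the source (1) with $q=2$, any $L\ge2$ and logarithmic-loss reconstruction of $X$,*

$$
R^*=\max\big\{\,r,\ \ Lr_0,\ \ (1-h)\,r+(L-1+h)\,r_0\,\big\}.\tag{10}
$$

*Proof.* See Appendix F.

The first two terms are the costs of the separate tasks, and their maximum is the analogue of [1, Theorem 3]. For $h<1$, the third term exceeds both exactly when $r_0<r<(L-1+h)r_0/h$.

### D. Examples

*Hamming distortion.* Let $X_l=S_l$ and $0<D\le1-1/q$. Take $\jmath\equiv r_l(D)$ and $\lambda=\log((1-D)(q-1)/D)$. Over sets of size $k\ge1$, the largest left side of (8) is $1-D+(k-1)D/(q-1)$. This is affine in $k$, while the right side is concave, and the two agree at $k=q$. Checking $k=1$ shows that $D$ is coarse whenever $D\ge1-q^{-\theta}$.

For $q=2$ and $D_0=0$, put $D^*=1-2^{-h}$. The derivative of $(h_b(x)-h)/x$ has the sign of $h+\log(1-x)$, so this ratio is largest at $D^*$. Substituting $x=D/(1-\alpha)$ in (3) gives

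$$
\rho_l=\begin{cases}1+D\log(2^h-1),&0\le D\le D^*,\\[2pt] h+1-h_b(D),&D^*\le D\le1/2.\end{cases}
$$

Here the range found above is exactly the range in which the rates add. Table I gives values for $h=1/2$, where $\mathbb P[Y=1]\approx0.11$ and $D^*\approx0.293$.

**Table I.** Rate of a reconstructing encoder in Theorem 4, for $h=1/2$ and $D_0=0$.

| $D$ | $\max\{r_0,r_l(D)\}$ | $\rho_l$ | $r_0+r_l(D)$ |
|---|---|---|---|
| 0.1 | 0.531 | 0.873 | 1.031 |
| 0.2 | 0.500 | 0.746 | 0.778 |
| 0.3 | 0.500 | 0.619 | 0.619 |
| 0.4 | 0.500 | 0.529 | 0.529 |

*One exempt encoder is not enough in Theorem 4.* Let $q=2$, $X_l=S_l$, $h<1$ and $D_0=0$. Require zero Hamming distortion for $l\le L-2$, and let encoder $L$ be exempt. For encoder $L-1$, let the reconstructions be the Bernoulli laws with parameters $D^*$, $1/2$ and $1-D^*$, with $d(x,\hat x)=\log(1/\hat x(x))-h$. This measure is symmetric. It satisfies $r_{L-1}(D)\ge1-h-D$, so (3) gives $\rho_{L-1}\ge1-D$. Hence

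$$
\sum_l\rho_l\ge L-1-D+h.
$$

We compare this with the scheme of Ahlswede and Han [9]. Let $U_l=X_l$ for $l\le L-2$. Obtain $U_{L-1}$ and $U_L$ from $X_{L-1}$ and $X_L$ through independent binary symmetric channels with crossover $t<1/2$, where $t^2/(t^2+(1-t)^2)=D^*$. Berger–Tung coding [5] at any sum rate above $I(X;U)$ gives the decoder a block $\mathbf U$ that is jointly typical with $\mathbf X$ with high probability. A common linear hash of rate just above $H(Y|U)$ from each of the last two encoders then reveals $\mathbf Y$.

Given $(U,Y)$, the decoder has two independent noisy looks at $X_{L-1}$, so its posterior is one of the three allowed laws. It attains $D=H(X_{L-1}|U,Y)-h$ with sum rate

$$
I(X;U)+2H(Y|U)=L-1-D+H(Y|U).
$$

Since $\sum_lU_l$ is correlated with $Y$, we have $H(Y|U)<h$. This sum rate is therefore strictly below $\sum_l\rho_l$.

## V. Conclusion

For Körner–Marton sources with two exempt encoders, bits spent on inference are of no use for coarse reconstruction. For binary observations with symmetric distortion, the whole tradeoff is attained by hashing, quantizing and sending some symbols in full. For binary labels, even logarithmic-loss reconstruction conflicts with inference, by the amount given in (10).

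With fewer than two exempt encoders and general distortion measures, we determine the sum rate only up to the gap in Corollary 1(a). In particular, two encoders under Hamming distortion remain open. So do fine reconstruction over larger fields and the corresponding single-shot excess distortion probabilities.

## Appendix A: Proof of Theorem 1

Let $\alpha_l$ attain (3), put $\beta=r_0/h$, and fix a small $\varepsilon>0$. Rounding of lengths does not affect the limits. Cut the first $\beta n$ positions into at most $L+1$ segments at the points $\alpha_ln$.

For a segment of length $m$, choose a linear map $\mathbb F^m\to\mathbb F^k$, with $k\log q= m(h+\varepsilon)$, whose value determines that segment of $\mathbf Y$ with probability tending to one. Such a map exists because there are at most $2^{m(h+\varepsilon/2)}$ typical sequences, and a random matrix annihilates a given nonzero vector with probability $q^{-k}$.

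Encoder $l$ sends:

- an almost lossless description of its first $\alpha_ln$ observations;
- a description of the other observations at distortion $D_l/(1-\alpha_l)$;
- the image of its labels on each segment beyond position $\alpha_ln$.

The last item has rate $(h+\varepsilon)(\beta-\alpha_l)^+$, so the total rate is $\rho_l+O(\varepsilon)$. The reconstruction constraints are met in the limit, since each $d_l$ is bounded.

The decoder computes the missing images from the lossless descriptions, adds the $L$ images on each segment, and decodes the first $\beta n$ symbols of $\mathbf Y$. On these positions it outputs the decoded symbol, mixed with weight $\varepsilon$ of the uniform law. On the others it outputs $P_Y$. The loss on a decoding failure is bounded, so the limiting distortion is at most $(1-\beta)h-\log(1-\varepsilon)=D_0+O(\varepsilon)$. ∎

## Appendix B: Proof of Theorem 2

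### Proof of Lemma 1

Let $z_1,\dots,z_n$ be $e$-admissible, and put $\bar z_i(s)=\sum_{\varphi_l(x)=s}z_i(x)$. Let $\pi(E)$ be the probability that the set of erased positions is $E$. For $w:\mathbb F^n\to[0,\infty)$, define

$$
m_w(E)=\max_{\mathbf u\in\mathbb F^n}\ \sum_{\mathbf c:\ \mathbf c=\mathbf u\text{ off }E}w(\mathbf c).
$$

We first prove the version of the inequality of [12], [13] that we need:

$$
\sum_{\mathbf c}w(\mathbf c)\prod_i\bar z_i(c_i)\le\prod_E m_w(E)^{\pi(E)}.\tag{11}
$$

For nonnegative numbers $(W_s)_{s\in\mathbb F}$ with maximum $W^*$, (4) and Jensen's inequality give

$$
\sum_s\bar z_n(s)W_s\le\int_0^{W^*}|\{s:W_s>t\}|^e\,dt\le\Big(\sum_sW_s\Big)^e(W^*)^{1-e}.\tag{12}
$$

We use induction on $n$, the case $n=0$ being trivial. Put $w_s=w(\cdot,s)$, and let $W_s$ be the left side of (11) for $w_s$ in dimension $n-1$. Apply (12). Then apply the induction hypothesis to $w_+=\sum_sw_s$ and to a function $w_s$ with $W_s=W^*$. For $E'\subseteq[n-1]$,

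$$
m_{w_+}(E')=m_w(E'\cup\{n\}),\qquad m_{w_s}(E')\le m_w(E').
$$

This proves (11).

Now let $Q$ be the law of $\mathbf B+\mathbf C$, and choose

$$
w(\mathbf c)=\prod_{\mathbf b}Q(\mathbf b+\mathbf c)^{P_{\mathbf B}(\mathbf b)},
$$

where the product is over the support of $\mathbf B$. By independence, $\mathbb E\log w(\mathbf C)=-H(\mathbf B+\mathbf C)$.

Let $Q_{E^c}$ be the marginal of $Q$ on the positions outside $E$. Hölder's inequality, followed by nonnegativity of relative entropy, gives for every $\mathbf u$

$$
\sum_{\mathbf c=\mathbf u\text{ off }E}w(\mathbf c)\le\prod_{\mathbf b}Q_{E^c}\big((\mathbf b+\mathbf u)_{E^c}\big)^{P_{\mathbf B}(\mathbf b)}\le2^{-H(\mathbf B_{E^c})}.
$$

Since $\sum_E\pi(E)H(\mathbf B_{E^c})=I(\mathbf B;\mathbf B^{(e)})$, Jensen's inequality and (11) give

$$
H(\mathbf Z)+\mathbb E\log\Big[w(\mathbf C)\prod_iz_i(Z_i)\Big]\le\log\sum_{\mathbf c}w(\mathbf c)\prod_i\bar z_i(c_i)\le-I(\mathbf B;\mathbf B^{(e)}).
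$$

Rearranging and optimizing each $z_i$ proves (7). ∎

### Consequences of the inference constraint

For a nonempty proper subset $J$ of $[L]$, put $\sigma_J=H(\mathbf V_J|M_J)$.

**Lemma 2.** *If the inference distortion is at most $D_0$, then for $0<\mu\le1$,*

$$
\sigma_J\le n(\log q-r_0),\tag{13}
$$

$$
H\big(\mathbf V_J\mid M_J,\mathbf V_J^{(\mu\theta)}\big)\le\mu n(\theta\log q-r_0).\tag{14}
$$

*Proof.* Write $\mathbf V=\mathbf V_J$ and $\mathbf W=\mathbf V_{J^c}=\mathbf Y-\mathbf V$. By (F2),

$$
H(\mathbf V|M_J,\mathbf W)=H(\mathbf Y|M_J,\mathbf X_{J^c})\le H(\mathbf Y|M)\le nD_0.\tag{15}
$$

By (F1), $\mathbf Y$ is independent of $(\mathbf V,M_J)$. Hence $I(\mathbf V;\mathbf W|M_J)\le n(\log q-h)$. Adding this to (15) proves (13).

Next we compare channels as in [17], replacing the outputs $W_i$ by erasure-channel outputs one at a time. Let $O$ consist of $M_J$ and the current outputs at the positions other than $i$. By (2), applied conditionally to $-V_i$,

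$$
I(V_i;W_i|O)\le\theta\log q-h+(1-\theta)H(V_i|O).
$$

The last term is the information supplied by an erasure channel with erasure probability $\theta$. By the chain rule, each replacement loses at most $\theta\log q-h$ bits about $\mathbf V$. Put $G(e)=H(\mathbf V|M_J,\mathbf V^{(e)})$. Together with (15), this gives

$$
G(\theta)\le nD_0+n(\theta\log q-h)=n(\theta\log q-r_0).
$$

Finally, $G(0)=0$ and

$$
G'(e)=\sum_iH\big(V_i\mid M_J,(V_k^{(e)})_{k\ne i}\big),
$$

which is nondecreasing in $e$. So $G$ is convex, and $G(\mu\theta)\le\mu G(\theta)$. ∎

### Completion of the proof

Put $J=A\cup\{j\}$, which is a proper subset of $[L]$, and let $K=(M_J,\mathbf V_J)$. Fix $l\in A$ and a nonempty set $J'\subseteq J\setminus\{l\}$.

By (F2), $\mathbf X_l-K-M$ is a Markov chain. So $\mathbf X_l$ can be estimated from $K$ with distortion at most $D_l$. Let $\tau$ be an independent uniform time index. Then $U=(\tau,K)$, paired with $X_{l,\tau}$, is allowed in (5).

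Let $(\mathbf B,N)$ be a copy of $(\mathbf V_{J'},M_{J'})$ that is independent of the entire source. Given $(K,N)$, the vectors $\mathbf X_l$ and $\mathbf B$ are independent. Apply Lemma 1 under this conditioning, with $e=\mu\theta$, and average:

$$
H(\mathbf X_l|K)\le H(\mathbf B+\mathbf S_l|K,N)-I(\mathbf B;\mathbf B^{(\mu\theta)}|N)+n\,\mathbb E\,\psi_{l,\mu\theta}(P_{X_{l,\tau}|U}).
$$

By (F1), $(\mathbf S_l,M_l,\mathbf B,N)$ has the same law as $(\mathbf S_l,M_l,\mathbf V_{J'},M_{J'})$. Therefore

$$
H(\mathbf B+\mathbf S_l|K,N)\le H(\mathbf B+\mathbf S_l|M_l,N)=\sigma_{J'\cup\{l\}}.
$$

By (14),

$$
I(\mathbf B;\mathbf B^{(\mu\theta)}|N)\ge\sigma_{J'}-\mu n(\theta\log q-r_0).
$$

Optimizing over $\mu$ and using (5), we obtain

$$
H(\mathbf X_l|K)\le\sigma_{J'\cup\{l\}}-\sigma_{J'}+n\big(H(X_l)-\underline\rho_l\big).
$$

Start with $J'=\{j\}$ and add the elements of $A$ one at a time. The differences telescope, so

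$$
H(\mathbf X_A|K)\le\sigma_J-\sigma_{\{j\}}+n\sum_{l\in A}\big(H(X_l)-\underline\rho_l\big).\tag{16}
$$

The pair $(\mathbf X_A,\mathbf V_J)$ determines $\mathbf S_j$. Hence (F1) gives

$$
n\sum_{l\in A}H(X_l)+n\log q=H(\mathbf X_A,\mathbf S_j)\le H(M_J)+\sigma_J+H(\mathbf X_A|K).
$$

Also, $\sigma_{\{j\}}\ge n\log q-H(M_j)$. Combining these two inequalities with (16) yields

$$
H(M_J)+H(M_j)\ge n\sum_{l\in A}\underline\rho_l+2(n\log q-\sigma_J).
$$

The left side is at most $n(\sum_{l\in A}R_l+2R_j)$. By (13), the last term is at least $2nr_0$. This proves (6). The argument did not use the sign of $r_0$. ∎

## Appendix C: Proof of Theorem 3

Evaluate (5) at the levels $D_0+\varepsilon$ and $D_l+\varepsilon$. Let $U$ be allowed, with estimator $\hat x(U)$. By (8), for each value $u$ the function

$$
z_u(x)=q^\theta P_l(x)\,2^{\jmath(x)-\lambda(d_l(x,\hat x(u))-D_l)}
$$

is $\theta$-admissible. Thus

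$$
\mathbb E\,\psi_{l,\theta}(P_{X_l|U})\le H(X_l)-\theta\log q-r_l(D_l)+\lambda\varepsilon.
$$

Taking $\mu=1$ shows that (5) is at least $r_0+r_l(D_l)-(1+\lambda)\varepsilon$.

Apply Theorem 2 and let $\varepsilon\to0$. With $c_l=r_0+r_l(D_l)$, every achievable rate vector satisfies

$$
\sum_{l\in A}R_l+2R_j\ge\sum_{l\in A}c_l+2r_0\qquad(|A|\le L-2,\ j\notin A).\tag{17}
$$

Take $A=[L-2]$ and average over $j=L-1$ and $j=L$:

$$
R^*\ge\sum_{l\le L-2}c_l+2r_0.\tag{18}
$$

Number the encoders so that the last two are exempt. The right side is then $\sum_lc_l$, which is achievable by Theorem 1. ∎

## Appendix D: Proof of Theorem 4

We show that $\underline\rho_l\ge\rho_l$, and drop the index $l$ from $d$, $D$, $r$, $\psi$ and $\rho$. Recall that $\theta=h$. Put

$$
\kappa(a)=\min_{\hat x}\big[(1-a)d(0,\hat x)+a\,d(1,\hat x)\big].
$$

This function is concave, with $\kappa(0)=0$ and $\kappa(a)=\kappa(1-a)$.

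Let $U$ be allowed in (5), and let the random variable $a\in[0,1/2]$ be the smaller of the two posterior probabilities of $X_l$ given $U$. Then $\mathbb E\kappa(a)\le D$.

Fix $\mu\in(0,1]$, and put $e=\mu h$ and $\bar a=\max\{a,1-2^{-e}\}\le1/2$. Give weight $2^e(1-\bar a)$ to the more likely symbol and weight $2^e\bar a$ to the other. Each weight is at most $1$ and their sum is $2^e$, so they are $e$-admissible. Their cost is affine in $a$ on $[0,1-2^{-e}]$, vanishes at $a=0$, and equals $h_b(a)-e$ when $a=\bar a$. Hence

$$
\psi_e(P_{X_l|U})\le\frac a{\bar a}\big(h_b(\bar a)-e\big).
$$

Given $a$, let $a'$ equal $\bar a$ with probability $a/\bar a$, and $0$ otherwise. Put

$$
\alpha=\mathbb P[a'=0]=1-\mathbb E[a/\bar a],\qquad\Delta(\mu)=r_0-\alpha h.
$$

Both are continuous in $\mu$. We have $\mathbb E\psi_e\le\mathbb E\,h_b(a')-e(1-\alpha)$. So the expression in braces in (5) is at least

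$$
1-\mathbb E\,h_b(a')+\mu\Delta(\mu).\tag{19}
$$

Since $\mathbb E[a'|a]=a$, concavity gives $\mathbb E\kappa(a')\le D$. If $\alpha<1$, consider the following test channel. It draws $a'$ conditioned on $a'>0$, independently of the input bit. It outputs $a'$ together with that bit flipped with probability $a'$. Its mutual information is $1-\mathbb E\,h_b(a')/(1-\alpha)$, and its distortion is at most $D/(1-\alpha)$. Using this $\alpha$ in (3) gives

$$
\rho\le1-\mathbb E\,h_b(a')+\Delta(\mu)^+.
$$

This also holds if $\alpha=1$. Thus (19) is at least $\rho+\mu\Delta(\mu)-\Delta(\mu)^+$.

If $\Delta(1)\ge0$, take $\mu=1$. If $\Delta$ has a zero, take that value of $\mu$. Otherwise $\Delta$ is negative and bounded on $(0,1]$, and we let $\mu\to0$. In each case the supremum in (5) is at least $\rho$.

The expression minimized in (3) is jointly continuous in $(\alpha,D_0,D_l)$, so $\rho_l$ is continuous in the distortion levels. Theorem 2 now gives (17), and hence (18), with $c_l=\rho_l$. Two exempt encoders and Theorem 1 complete the proof as in Appendix C. ∎

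## Appendix E: Proof of Corollary 1

Neither derivation of (17) and (18) used an exempt encoder, and $(c_1,\dots,c_L)$ is achievable by Theorem 1. This proves (a). For (b), we have $c_j=r_0$, and (17) with $A=\{l\}$ gives $R_l\ge c_l$. ∎

## Appendix F: Proof of Theorem 5

*Converse.* Consider a code with distortions at most $D_0$ and $D$. Write $S=(S_1,\dots,S_L)$, so that $H(S)=L-1+h$.

First, $H(M)=nH(X)-H(\mathbf X|M)\ge nr$. Second, (13) with $J=\{l\}$ gives $H(M_l)\ge nr_0$ for every $l$. These are the first two terms of (10).

For the third term, let $\delta$, $a$ and $b$ be the time averages of $H(Y_i|M)$, $H(S_i|M)$ and $H(X_i|S_i,M)$. Here $S_i$ and $X_i$ are the full tuples at time $i$. Then

$$
\delta\le D_0,\qquad a+b\le D,\qquad b\le H(X|S).
$$

For $l\le L-1$, put $F_l=(M,\mathbf Y,\mathbf S_1,\dots,\mathbf S_{l-1})$. By (14), with $J=\{l\}$, $\mu=1$ and $\theta=h$,

$$
\begin{aligned}
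H(\mathbf S_l|F_l)&\le nD_0+I(\mathbf S_l;\mathbf S_l^{(h)}|F_l)\\
&\le nD_0+(1-h)\sum_iH(S_{l,i}\mid M,Y_i,S_{1,i},\dots,S_{l-1,i}).
\end{aligned}
$$

Sum over $l\le L-1$ and add $H(\mathbf Y|M)\le n\delta$. By the chain rule,

$$
\tfrac1nH(\mathbf S|M)\le\delta+(L-1)D_0+(1-h)(a-\delta)\le H(S)D_0+(1-h)a.
$$

Since $H(\mathbf X|\mathbf S,M)\le nb$ and $H(X|S)-b\ge0$,

$$
\begin{aligned}
\tfrac1nH(M)&\ge H(S)\,r_0+(1-h)\big(H(S)-a\big)+\big(H(X|S)-b\big)\\
&\ge(L-1+h)\,r_0+(1-h)\,r.
\end{aligned}
$$

All three bounds are continuous in the distortion levels, so they apply to $R^*$.

*Achievability.* Describe a scheme by the triple $(r_0,r,\text{sum rate})$ that it attains. Sending nothing gives $(0,0,0)$. Hashing the labels as in Appendix A gives

$$
\Pi_1=(h,\ h,\ Lh).
$$

Slepian–Wolf coding [18] recovers a tuple of sources at a sum rate equal to its joint entropy. Applied to $S$ and to $X$, it gives

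$$
\Pi_2=(h,\ H(S),\ H(S)),\qquad\Pi_3=(h,\ H(X),\ H(X)).
$$

In each case the decoder outputs the conditional law given what it has decoded, smoothed as in Appendix A. Put $\beta=r_0/h$ and time-share.

- If $r\le r_0$, use $\Pi_1$ on a fraction $\beta$ of the block. The sum rate is $Lr_0$.
- If $r_0\le r\le\beta H(S)$, divide a fraction $\beta$ between $\Pi_1$ and $\Pi_2$. For both schemes the sum rate equals the third term of (10), which is linear in $(r_0,r)$.
- If $\beta H(S)\le r\le H(S)$, use $\Pi_2$ on a fraction $r/H(S)$. If $r>H(S)$, divide the whole block between $\Pi_2$ and $\Pi_3$. In both cases the inference constraint is met and the sum rate is $r$.

Each case attains one of the three lower bounds. ∎
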